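# Rounding Monotone Submodular Functions Subject to Multiple Linear Constraints: A Threshold at Five Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard way to maximize a monotone submodular function subject to a constant number $d$ of linear packing constraints is to solve a continuous relaxation and round. Kulik, Shachnai and Tamir showed that this turns an $\alpha$-approximation for the relaxation into an $(\alpha-\varepsilon)$-approximation for the discrete problem. They asked whether the $\varepsilon$ can be removed.

We show that the answer changes between five constraints and six. Suppose that each element is feasible and has value at most $M$, and that the optimum is $kM$ with $k\ge2$. Then every fractional solution can be rounded with expected loss $O(M)$ if $d\le5$, and $O(Mk^{1/2-2/(d-1)})$ if $d\ge6$. The second bound is tight up to a factor of $O(\sqrt{\log k})$.

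Consequently, for $d\le5$ and any fixed $\alpha<1$, an $\alpha$-approximation for the relaxations of the residual problems gives a randomized $\alpha$-approximation for the discrete problem in expected polynomial time. For $d\ge6$ and $\alpha$ close enough to $1$, no black-box reduction does so. Reaching $\alpha-\varepsilon$ then requires $\exp(\tilde\Omega(\varepsilon^{-(d-5)/(d+3)}))$ queries, and time $n^{O(\varepsilon^{-(d-5)/(d+3)})}$ suffices for $n$ elements.

## 1 Introduction

A set function $f$ on a finite universe $U$ is *submodular* if the marginal value $f(S\cup\{i\})-f(S)$ of an element $i\notin S$ can only decrease as $S$ grows. It is *monotone* if all marginal values are non-negative. Throughout, $f$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is accessed by value queries.

We study the problem called MLC in [10]. Each of the $n$ elements has a cost vector $c_i\in\mathbb R_+^d$, where $d$ is a constant. A set is *feasible* if its total cost is at most a budget vector $L$. The task is to find a feasible set of maximum value, and this value is denoted by $\mathrm{OPT}$.

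For $d=1$, Sviridenko [15] obtained the ratio $1-e^{-1}$, which is optimal [8, 14]. For constant $d$, Kulik, Shachnai and Tamir [10] obtained $1-e^{-1}-\varepsilon$ by rounding the output of Vondrák's continuous greedy algorithm [16]. The journal version [11] gives a general reduction: after enumerating $\lceil d\varepsilon^{-4}\rceil$ elements, any ratio $\alpha$ for the continuous problem becomes $\alpha-\varepsilon$ for the discrete one. Related schemes appear in [5, 6, 12], and a reduction through partition matroids is used in [7]. All of them lose an $\varepsilon$. Section 4 of [11] asks whether a ratio $\alpha<1$ can be transferred exactly.

Two classical cases suggest that it can. Under a matroid constraint, pipage rounding loses nothing [1, 3]. For a linear objective under $d$ linear constraints, rounding a basic solution loses at most $d$ elements. We show that a bounded loss persists for submodular objectives exactly when $d\le5$.

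### 1.1 Our Results

Put $\gamma=0$ for $d\le5$, and
$$\gamma=\frac12-\frac{2}{d-1}\qquad\text{for } d\ge6.$$

In Sections 2 and 3 we round any fractional solution with expected loss $O(M(1+\mathrm{OPT}/M)^\gamma)$, provided that each element is feasible and has value at most $M$ (Theorem 2.2). For $d\le5$ this transfers every fixed ratio $\alpha<1$ exactly, in expectation. For $d\ge6$ it reduces the enumeration from $O(\varepsilon^{-4})$ elements to $O(\varepsilon^{-(d-5)/(d+3)})$ (Theorem 2.1). As in [10], the continuous algorithm is applied to residual problems.

In Section 4 we show that both exponents are optimal for every $d\ge6$. There are instances with $M=\Theta(1)$ and $\mathrm{OPT}=\Theta(n)$ whose fractional optimum exceeds $\mathrm{OPT}$ by $\Omega(n^\gamma/\sqrt{\log n})$ (Theorem 4.1). Moreover, if $\alpha<1$ is above a constant depending on $d$, then every black-box reduction that preserves $\alpha$ needs $\exp(\Omega(n^\gamma/\sqrt{\log n}))$ queries (Theorem 4.2). This holds even if the reduction solves the continuous problem adaptively, over arbitrary convex sets.

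Thus, for monotone functions, polynomial-time black-box reductions preserving each ratio $\alpha<1$ exist if and only if $d\le5$. The lower bound concerns ratios near $1$, and says nothing about the particular ratio $1-e^{-1}$.

**Technical Contribution:** Pipage rounding moves along directions in which the objective is convex. With several constraints, no such direction need preserve the costs. Indeed, Charles, Farber, Johnson and Kennedy-Shaffer [4] showed that a large non-negative symmetric matrix with zero diagonal can have only two non-positive eigenvalues. We show that if all cost-preserving directions are noticeably concave, then the Hessian yields a packing of caps on the unit sphere of $\mathbb R^d$. Conversely, such a packing yields a submodular function that is hard to round. The term $2/(d-1)$ in $\gamma$ comes from the size of these packings.

Rounding by small random steps within a subspace is borrowed from discrepancy theory [2, 13], and slowed-down dependent rounding for linear constraints appears in [9]. The enumeration follows [10, 15]. Hiding a planted solution from a value oracle goes back to [14].

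## 2 From the Continuous Problem to the Discrete Problem

### 2.1 Preliminaries

We assume $d\ge2$, adding a zero constraint if necessary. Asymptotic notation hides constants that depend on $d$ and $\alpha$. Running time counts queries and arithmetic operations on real numbers. We identify sets with their indicator vectors, write $c(y)=\sum_i y_ic_i$, and denote the Euclidean norm by $|\cdot|$.

Let $f_T(S)=f(S\cup T)-f(T)$. For a feasible $T\ne\emptyset$, the *value residual problem* has objective $f_T$ and budget $L-c(T)$. Its elements are those $i\notin T$ for which $T\cup\{i\}$ is feasible and $f_T(\{i\})\le f(T)/|T|$.

**Extension by Expectation:** For $y\in[0,1]^U$, let $Y$ contain each $i$ independently with probability $y_i$, and let $F(y)=E[f(Y)]$. Define $F_T$ from $f_T$ in the same way. The point $y$ is *feasible* if $c(y)\le L$.

An *$\alpha$-oracle* receives a set $T$ and a non-empty compact convex set $\mathcal P\subseteq[0,1]^{U\setminus T}$. It returns $x\in\mathcal P$ with $F_T(x)\ge\alpha\max_{\mathcal P}F_T$. A *reduction* is a randomized algorithm that uses value queries and an $\alpha$-oracle, and returns a feasible set. Its guarantee must hold for every instance and every $\alpha$-oracle.

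Our algorithm calls the oracle only on the feasible regions of value residual problems, and needs only $\alpha$ times their integral optimum. Our lower bound allows the full oracle.

**Overview** Guessing $h$ valuable elements of an optimal solution gains $(1-\alpha)hM$ over the ratio $\alpha$, where $M$ bounds the value of each remaining element. This gain pays for the rounding. The rounding is a random walk that preserves the costs and follows directions of least concavity.

### 2.2 Profit Enumeration

**Approximation Algorithm for MLC ($\mathcal A_h$)**

1. For every feasible $T$ with $|T|\le h$:
   (a) Record $T$.
   (b) If $|T|=h$, call the oracle on the value residual problem of $T$. Round its answer to a set $S$ using Theorem 2.2 below, and record $S\cup T$.
2. Return the best recorded set.

**Theorem 2.1.** *Fix $d$ and $\alpha\in(0,1)$. Algorithm $\mathcal A_h$ runs in expected time $n^{O(h)}$.*

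*(a) If $d\le5$, its expected ratio is at least $\alpha$ for a suitable constant $h$.*

*(b) If $d\ge6$ and $0<\varepsilon<1$, its expected ratio is at least $\alpha-\varepsilon$ for some $h=O(\varepsilon^{-(d-5)/(d+3)})$. It is at least $\alpha$ for some $h=O(n^\gamma)$.*

*Proof.* The running time follows from Theorem 2.2. An optimal solution with at most $h$ elements is recorded in Step 1(a). Otherwise, order an optimal solution greedily by marginal value. Let $T$ consist of its first $h$ elements, and let $M=f(T)/h$.

Each remaining optimal element has marginal value at most $M$ with respect to $T$, so the residual optimum is $\mathrm{OPT}-f(T)$. If $M=0$ then $\mathrm{OPT}=0$. Otherwise $k=\mathrm{OPT}/M$ lies in $[h,n]$. By Theorem 2.2, for a constant $C$,
$$E[f(S\cup T)]\ge f(T)+\alpha(\mathrm{OPT}-f(T))-CMk^\gamma=\alpha\,\mathrm{OPT}+M\big((1-\alpha)h-Ck^\gamma\big).$$

For (a), take $h=\lceil C/(1-\alpha)\rceil$.

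For (b), take $h=\lceil CK^\gamma/(1-\alpha)\rceil$, so that nothing is lost when $k\le K$. The choice $K=n$ gives ratio $\alpha$. With $K=(C/\varepsilon)^{1/(1-\gamma)}$, the loss for $k>K$ is at most $Ck^{\gamma-1}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. Finally, $\gamma/(1-\gamma)=(d-5)/(d+3)$. □

### 2.3 The Randomized Procedure

Let $M$ bound the value of each element. Scale $f$ so that $M=1$, and assume $n\ge4$. For the current point $y$, let
$$s_i=y_i(1-y_i),\qquad H=-\nabla^2F(y).$$
The matrix $H$ is symmetric, has zero diagonal, and has entries in $[0,1]$. Call $i$ *active* if $1/n\le y_i\le1-1/n$. The *mass* $N(J)$ of a set $J$ is the sum of $s_i$ over its active elements.

Our basic operation is *halving $J$ at level $m$*, which is applied when $N(J)\le m$. It has a parameter $\delta\ge0$ and, at each point, a subspace $\mathcal V$ of permitted directions. While $N(J)>m/2$, it repeats the following step.

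- Estimate each entry of $H$ from $n^4$ samples, obtaining a symmetric matrix $\tilde H$.
- Find a unit vector $v\in\mathcal V$ that minimizes $v^\top\tilde Hv-\delta|v_J|^2$ to within $1/n$, where $v_J$ is the restriction of $v$ to $J$.
- Replace $y$ by $y\pm n^{-2}v$, with a uniformly random sign.

By default, $\mathcal V$ consists of the vectors $v$ with $c(v)=0$ that are supported on the active elements of $J$. In that case $\delta$ does not affect the step and need not be known.

**Rounding Procedure for $d\ne5$**

1. Set $y=x$. For $m=n,n/2,n/4,\dots$, as long as $m\ge m_*$, halve $U$ at level $m$. Here $m_*$ is the constant in Lemma 2.3.
2. While $y$ has more than $d$ fractional coordinates, take $v\ne0$ supported on them with $c(v)=0$. Move to an endpoint of the segment $(y+\mathbb Rv)\cap[0,1]^U$, chosen at random so that the mean is $y$.
3. Return $S=\{i:y_i=1\}$.

The procedure for $d=5$ is given in Section 3.

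**Theorem 2.2.** *Suppose that each element is feasible and has value at most $M$. Given a feasible point $x$, one can find in expected polynomial time a feasible set $S$ with*
$$E[f(S)]\ge F(x)-O\big(M(1+\mathrm{OPT}/M)^\gamma\big).$$

The proof uses four lemmas. Put $V=(2d+1)\mathrm{OPT}$.

**Lemma 2.1.** *For every $i$, $\sum_js_jH_{ij}^2\le1$. If $y$ is feasible, then also $\sum_{i,j}s_is_jH_{ij}^2\le V$.*

*Proof.* The random variable $f(Y\cup\{i\})-f(Y\setminus\{i\})$ lies in $[0,1]$ and has mean $\partial_iF(y)$. Its covariance with the indicator of $j\in Y$ is $-s_jH_{ij}$. These indicators are independent, so Bessel's inequality gives
$$\sum_js_jH_{ij}^2\le\partial_iF(y)\le1.$$
Since $t\mapsto F(ty)$ is concave, $\sum_is_i\partial_iF(y)\le\sum_iy_i\partial_iF(y)\le F(y)$.

We bound $F(y)$ as in [10, Lemma 2.4]. Give element $i$ the size $\max_rc_{i,r}/L_r\le1$, with $0/0=0$. The expected size of $Y$ is at most $d$. Next-fit packing therefore splits $Y$ into at most $2d+1$ feasible sets in expectation. By subadditivity, $F(y)\le V$. □

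Let $J$ be a non-empty set of active elements, $N=N(J)$ and $\delta>0$. Define the symmetric $J\times J$ matrix $Q$ by
$$Q_{ij}=\sqrt{s_is_j}\,H_{ij}\quad(i\ne j),\qquad Q_{ii}=-\delta s_i.$$
If $v$ is supported on $J$ and $v_i=\sqrt{s_i}\,u_i$, then
$$u^\top Qu=v^\top Hv-\delta|v|^2.\tag{2.1}$$

**Lemma 2.2.** *Suppose that $Q$ has at most $d$ negative eigenvalues. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be their absolute values, padded with zeros. Then, for at least $N$ indices $i$, there are unit vectors $e_i\in\mathbb R^d$ and radii $r_i\in(0,1]$ with*
$$r_i^2\ge\frac{\delta N}{4d\lambda_1},\qquad e_{i,d}^2\le\frac{4\lambda_d}{\delta N}\,r_i^2,$$
*such that the open balls of radius $r_i/2$ around the points $e_i$ are disjoint.*

*Proof.* The spectral decomposition gives $Q_{ij}=B_{ij}-\langle p_i,p_j\rangle$, where $B$ is positive semidefinite, $p_i\in\mathbb R^d$, and $\sum_ip_{i,r}^2=\lambda_r$ for each $r$. On the diagonal this reads $|p_i|^2=B_{ii}+\delta s_i$. Set
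$$e_i=p_i/|p_i|,\qquad r_i^2=\delta s_i/|p_i|^2.$$

For $i\ne j$ we have $Q_{ij}\ge0$, so $\langle p_i,p_j\rangle\le B_{ij}\le\sqrt{B_{ii}B_{jj}}$. Hence
$$\langle e_i,e_j\rangle\le\sqrt{(1-r_i^2)(1-r_j^2)}\le1-\tfrac12(r_i^2+r_j^2).$$
Thus $|e_i-e_j|^2\ge r_i^2+r_j^2$, and the balls are disjoint.

Discard the indices with $|p_i|^2>4d\lambda_1s_i/N$, and those with $p_{i,d}^2>4\lambda_ds_i/N$. Each kind has mass at most $N/4$. Since $s_i\le1/4$, at least $2N$ indices remain, and they satisfy both inequalities. □

**Lemma 2.3.** *There is a constant $m_*\ge1$ with the following property. If $y$ is feasible and $N=N(J)\ge m_*/2$, then some $v\ne0$ supported on the active elements of $J$ satisfies $c(v)=0$ and*
$$v^\top Hv\le O\big(\sqrt{\min(N,V)}\;N^{-1-2/(d-1)}\big)\,|v|^2.$$

*Proof.* We may assume that all of $J$ is active. Since $|J|\ge4N>d$, there are non-zero vectors on $J$ with $c(v)=0$. Let $\delta$ be the minimum of $v^\top Hv/|v|^2$ over them, and assume $\delta>0$.

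By (2.1), $Q$ is positive semidefinite on a subspace of codimension at most $d$, so Lemma 2.2 applies. Bounding the off-diagonal part of $Q$ by its Frobenius norm, Lemma 2.1 gives
$$\lambda_1\le\sqrt{\min(N,V)}+\delta.\tag{2.2}$$
Comparing areas on the sphere gives $N\cdot(\delta N/\lambda_1)^{(d-1)/2}=O(1)$, that is, $\delta=O(\lambda_1N^{-1-2/(d-1)})$. Now substitute (2.2). For large $m_*$, the term in $\delta$ can be absorbed into the left side. □

With $\sqrt N$ in place of $\sqrt{\min(N,V)}$, this proof applies to any $d$ linear functions in place of the costs. In Section 3 we also use it for four of the five costs, taking $m_*$ large enough for both uses.

**Lemma 2.4.** *Suppose that at each step of a halving, the permitted directions vanish on the inactive elements of $J$, keep $y$ in the cube, and include some $v\ne0$ with $v^\top Hv\le\delta|v_J|^2$. Then the expected decrease of $F$ is at most $\delta m/2$ plus $O(n^{-5})$ per step, even if the halving is stopped early. Moreover, any sequence of steps has expected length at most $n^5$.*

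*Proof.* The expected Frobenius norm of $\tilde H-H$ is at most $1/n$. The chosen direction therefore satisfies $E[v^\top Hv-\delta|v_J|^2]\le3/n$.

Expand $F(y\pm n^{-2}v)$ around $y$. The terms of odd order have mean zero. Partial derivatives of order $p\ge1$ are at most $2^p$ in absolute value, and $\|n^{-2}v\|_1\le n^{-3/2}$. So the terms of order at least four sum to $O(n^{-6})$. The expected decrease of $F$ in one step is thus at most
$$\tfrac12\delta n^{-4}E|v_J|^2+O(n^{-5}).$$

In the same step, $N(J)$ decreases in expectation by at least $n^{-4}E|v_J|^2$. It starts at no more than $m$ and stays non-negative, which proves the first claim. Similarly, $\sum_is_i\le n/4$ decreases in expectation by exactly $n^{-4}$ per step, which proves the second. □

The error terms in Lemma 2.4 therefore total $O(1)$ in expectation over any sequence of halvings. We omit them when stating the loss of an individual halving.

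The point $y$ evolves as a martingale. We will also use that, by convexity, any random $y'\in[0,1]^U$ with mean $y$ satisfies
$$E|y_i'-y_i|\le2s_i.\tag{2.3}$$

*Proof of Theorem 2.2 for $d\ne5$.* Steps 1 and 2 preserve the costs, and Step 3 only lowers them, so $S$ is feasible.

The bound of Lemma 2.3 decreases in $N$. By Lemma 2.4, the halving at level $m$ therefore loses $O(\sqrt{\min(m,V)}\,m^{-2/(d-1)})$. For $d\le4$, the sum over the levels is $O(1)$. For $d\ge6$, the terms decay geometrically on both sides of $m=V$, and their sum is $O((1+V)^\gamma)$.

After Step 1 we have $\sum_is_i\le m_*+1$. Since $F$ is $1$-Lipschitz in the $\ell_1$ norm, (2.3) shows that Step 2 loses $O(1)$. Step 3 loses at most $d$. □

## 3 Rounding for Five Constraints

For $d=5$, each halving loses $O(1)$, and there are about $\log n$ halvings. To remove this factor, we decide in advance which coordinates will stay fractional longest and use them to absorb one constraint. A halving then behaves almost as if there were four constraints.

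Throughout this section $d=5$ and $M=1$. A *cost combination* is a linear combination $\ell(v)=\sum_i\ell_iv_i$ of the five cost functions.

**Lemma 3.1.** *Let $J$ be a set of active elements with $N=N(J)\ge m_*/2$. Let $\ell$ be a cost combination with $|\ell_i|\le b$ on $J$. Let $w$ be a vector that vanishes on $J$ and has $\ell(w)=1$. Put*
$$\theta=2b\Big(\sum_{i\in J}s_i(Hw)_i^2\Big)^{1/2}+b^2\sqrt N\,|w^\top Hw|.$$
*Then there is $v\ne0$ supported on $J$ such that $v'=v-\ell(v)w$ satisfies $c(v')=0$ and*
$$v'^\top Hv'\le O\big((\theta^{1/4}+N^{-1/6})/N\big)\,|v|^2.$$

*Proof.* Since $\ell(v')=0$ holds identically, the condition $c(v')=0$ defines a subspace of vectors $v$ of codimension at most four. Let $\delta$ be the minimum of $v'^\top Hv'/|v|^2$ on it, and assume $\delta>0$.

The subspace contains every $v$ with $c(v)=0$, and for these $v'=v$. As in Lemma 2.3, it follows that $Q$ has at most five negative eigenvalues, that $\delta=O(1/N)$, and that $\lambda_1=O(\sqrt N)$.

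Write $v_i=\sqrt{s_i}\,u_i$. Cauchy–Schwarz gives $|\ell(v)|\le b\sqrt N|u|$, and then
$$|v'^\top Hv'-v^\top Hv|\le\theta\sqrt N|u|^2.$$
So $u^\top Qu\ge-\theta\sqrt N|u|^2$ on a subspace of codimension at most four. Hence $\lambda_5\le\theta\sqrt N$.

Put $\sigma=\delta N$. Lemma 2.2 gives at least $N$ disjoint caps on the unit sphere of $\mathbb R^5$ with $r_i\ge r$ and $|e_{i,5}|\le\zeta r_i$, where
$$r^2=\Omega(\sigma/\sqrt N),\qquad\zeta^2=4\theta\sqrt N/\sigma.$$
The caps with $r_i\in[\rho,2\rho)$ each have area $\Omega(\rho^4)$, and they lie in an equatorial band of area $O((\zeta+1)\rho)$. Summing over $\rho=r,2r,4r,\dots$ gives $N=O((\zeta+1)r^{-3})$. Equivalently,
$$1=O\big(\theta^{1/2}\sigma^{-2}+N^{-1/4}\sigma^{-3/2}\big),$$
and therefore $\sigma=O(\theta^{1/4}+N^{-1/6})$. □

A halving *with corrector $w$* permits the cost-preserving directions $v-\ell(v)w$, where $v$ is supported on the active elements of $J$. Its parameter $\delta$ is the bound obtained from Lemma 3.1.

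The next lemma handles elements whose first costs are comparable.

**Lemma 3.2.** *Let $j\ge0$ be an integer, and let $X$ be a set of active elements with first costs in $(A/2,A]$. If $j\ge1$, let $X'$ be a set of active elements with first costs above $2^{j-1}A$. There is a sequence of cost-preserving steps, moving only elements of $X$ and active elements of $X'$, whose expected loss is $O(2^{-j/96})$. It ends in one of three ways:*

- *success, with $N(X)=O(2^{j/2})$;*
- *interruption, when $j\ge1$ and $X'$ has no active element left;*
- *failure, which has probability at most $1/2$.*

*Proof.* Scale the first cost so that $A=2$. Let $\mu_i$ be the initial value of $s_i$, and put $k_0=m_*^4\,2^{j/2}$.

The *slope* of $i\in X$ is $t_i=c_{i,2}/c_{i,1}$. For real $t$, let $\ell^t$ be the cost combination with coefficients $c_{i,2}-tc_{i,1}$. On $X$ these equal $c_{i,1}(t_i-t)$.

Sort $X$ by slope. The *depth* of $i$ is the smaller of the $\mu$-weights of the prefix ending at $i$ and the suffix starting at $i$. The elements of depth at least $k$ form an interval $X_k$, and $\mu(X\setminus X_k)\le2k$. Let $D(k)$ be the difference between the extreme slopes in $X_k$, or $0$ if $X_k$ is empty.

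To *reduce $J$ to $m'$* means to halve it at the levels $2^pm',\dots,4m',2m'$. Here $p\ge0$ is the least integer for which $2^pm'$ is at least the known bound on $N(J)$.

If $D(k_0)=0$, then on $X_{k_0}$ the second cost is a multiple of the first. We reduce $X_{k_0}$ to $k_0$ using Lemma 2.3 for four constraints. This loses $O(k_0^{-1/6})$ and leaves $N(X)\le3k_0$, so we are done.

Otherwise, choose $k\in\{k_0,2k_0,4k_0,\dots\}$ maximizing $k^2D(k)$, and scale the second cost so that $D(k)=1$. Let $R^-$ and $R^+$ be the elements of depth in $[k/2,k)$ that precede and follow $X_k$, respectively. Each of these sets has weight in $[k/4,k]$. Their slopes are separated by at least $1$.

*The plan.* We fix a list of halvings in advance. Each has a set $J$, a level $m$, a cost combination $\ell$, and a *reserve* $R\subseteq X$. The reserve is disjoint from $J$ and from all sets halved earlier. We will have $|\ell_i|\le b$ on $J$ and $\ell_i\ge a$ on $R$, where $0<b=O(a)$. Define the *load* of such a halving by
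$$\omega=\frac ba\,\max\Big\{\frac m{\mu(R)},\sqrt{\frac m{\mu(R)}}\Big\}.$$
The mass bounds in the list rely on the following invariant, which we verify afterwards:
$$\mu_i/2\le s_i\le2\mu_i\quad\text{for every } i\in X \text{ that has not yet been in a halved set.}\tag{3.1}$$

1. Let $t$ be the slope of a deepest element. Let $R$ be one of $R^\pm$ whose slopes are at distance at least $1/2$ from $t$, and let $\ell=\pm\ell^t$. For $p$ decreasing to $0$, starting at the largest $p$ with $X_{2^pk}\ne\emptyset$, reduce $X_{2^pk}$ to $2^pk$. Beforehand this set has mass at most $6\cdot2^pk$. By the choice of $k$, its slopes are within $4^{-p}$ of $t$. So each $p$ contributes three halvings of load $O(2^{-p})$. Afterwards $N(X)=O(k)$. If $k=k_0$, the plan ends here.

2. Now $k>k_0$, so $D(k/2)\le4$. Reduce $X\setminus(R^-\cup R^+)$, which has mass at most $3k$, to $k^{1/4}$. Use the reserve $R^+$, with the first cost as $\ell$. The loads are $O(\sqrt{m/k})$.

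3. Let $q=\lfloor\frac23\log_2k\rfloor$. Choose sets $R^\pm=R_0^\pm\supseteq\dots\supseteq R_q^\pm$ such that $R_p^\pm$ has weight in $[2^{-p}k/4,2^{-p}k]$ and slopes in an interval of length $4\cdot2^{-p}$. To obtain each set from the previous one, bisect the interval, keep the heavier half, and discard surplus elements.

   For $p=1,\dots,q$ and each sign, reduce $R_{p-1}^\pm\setminus R_p^\pm$, which has mass $O(2^{-p}k)$, to $k^{1/4}$. Use the reserve $R_p^\mp$ and $\ell=\mp\ell^t$, where $t$ is a slope in $R_{p-1}^\pm$. The loads are $O\big(2^{-p}\sqrt{m/(2^{-p}k)}\big)$.

4. The set $X\setminus(R_q^-\cup R_q^+)$ now has mass at most $(2q+1)k^{1/4}=O(k^{1/3})$. Reduce it to $k_0^{1/4}$, using the reserve $R_q^+$ and the first cost. The loads are $O(\sqrt{m/k^{1/3}})$.

5. Choose $Z^\pm\subseteq R_q^\pm$ of weight in $[1/4,1]$. Reduce $R_q^\pm\setminus Z^\pm$, which has mass $O(k^{1/3})$, to $k_0^{1/4}$. Use the reserve $Z^\mp$ and $\ell=\mp\ell^t$, where $t$ is a slope in $R_q^\pm$. The loads are $O(k^{-2/3}m)$.

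If completed, the plan leaves $N(X)=O(k_0)$. All its levels are at least $k_0^{1/4}\ge m_*$. Summing geometric series, and using $qk^{-1/48}=O(1)$ in item 3, we get
$$\sum\omega^{1/8}=O(1),\qquad\sum m^{-1/12}=O(1),\tag{3.2}$$
where both sums run over all planned halvings. In particular, there is a constant $\omega_0\in(0,1]$ such that the halvings with $\omega\le\omega_0$ satisfy $\sum\sqrt\omega\le1/4$.

*Halvings with $\omega>\omega_02^{-j}$.* These do not use their reserve. If $j=0$, we use no corrector and lose $O(1)$. If $j\ge1$, at each step we take the first cost as $\ell$, and a corrector $w$ supported on a single active element of $X'$. Then $w^\top Hw=0$, and Lemma 2.1 gives $\theta\le2^{2-j}$. By Lemmas 3.1 and 2.4, the loss is $O(2^{-j/4}+m^{-1/6})$.

*Halvings with $\omega\le\omega_02^{-j}$.* Here we take $w$ supported on $R$ and proportional to $\mu$ there, with $\ell(w)=1$. Then $\|w\|_1\le1/a$. By Cauchy–Schwarz, Lemma 2.1 and (3.1), every $i$ satisfies
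$$|(Hw)_i|\le\Big(\sum_{i'\in R}w_{i'}^2/s_{i'}\Big)^{1/2}\le\frac1a\sqrt{\frac2{\mu(R)}}.$$
Since $b=O(a)$, it follows that $\theta=O(\omega\sqrt{N/m})$. For all $N\ge m/2$, the bound of Lemma 3.1 is thus $O((\omega^{1/4}+m^{-1/6})/m)$. The loss is $O(\omega^{1/4}+m^{-1/6})$.

Suppose that such a halving has so far changed $y_J$ by the vector $z$. It has then moved each $i\in R$ by $\mu_i\tau$, for a common number $\tau$ with $|\tau|\le b\|z\|_1/(a\mu(R))$. We stop and declare failure as soon as $|\tau|>\sqrt\omega$.

By (2.3), $E|\tau|\le2\omega$ when the halving stops. The total probability of failure is therefore at most $\sum2\sqrt\omega\le1/2$. Until failure, an element used only in reserves has moved by at most $\mu_i\sum\sqrt\omega\le\mu_i/4$. This proves (3.1). It also keeps such an element at distance at least $3/(4n)$ from $0$ and $1$, so the steps stay in the cube.

*Total loss.* In every case, a halving loses
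$$O\big(\min(\omega,2^{-j})^{1/4}+m^{-1/6}\big)=O\big(2^{-j/8}\omega^{1/8}+k_0^{-1/48}m^{-1/12}\big).$$
By (3.2), the sum is $O(2^{-j/96})$. □

We can now give the procedure. Below, $K$ is a sufficiently large constant, and initially $y=x$.

**Rounding Procedure for $d=5$**

1. Decrease the coordinates of $y$, in order of decreasing first cost, by a total of $2K+1$. If $y$ reaches $0$, return $\emptyset$. Let $A$ be the largest first cost in the remaining support. For $t\ge0$, *class* $t$ consists of the elements with first cost in $(2^{-t-1}A,2^{-t}A]$.
2. Consider the non-empty classes $t$ in decreasing order, skipping those with no active element.
   (a) Let $t'\le t$ be the least index of a class with an active element. Apply Lemma 3.2 with $j=t-t'$, taking $X$ and $X'$ to be the active elements of classes $t$ and $t'$.
   (b) After an interruption or a failure, repeat (a). After a success, go to the next class.
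3. Run Step 1 of the procedure in Section 2.3 from the current point, preserving only the last four costs. If the first cost rises by more than $2KA$, stop and return to Step 1 of the present procedure.
4. Finish with Steps 2 and 3 of the procedure in Section 2.3, using all five costs.

*Proof of Theorem 2.2 for $d=5$.* Consider one pass through Steps 1–3. Step 1 loses $O(1)$ and creates slack at least $(2K+1)A$ in the first constraint.

In Step 2, the index $t'$ never decreases. So $j$ strictly decreases after each success or interruption, and it does not increase after a failure. Each value of $j$ is therefore used at most twice in expectation. The expected loss is $\sum_{j\ge0}O(2^{-j/96})=O(1)$.

After Step 2, class $t$ has mass $O(2^{t/2})$. For a suitable constant $K$, this gives
$$2\sum_{i\text{ active}}s_ic_{i,1}\le KA.$$

Step 3 loses $O(1)$, by Lemmas 2.3 and 2.4 for four constraints. By (2.3) and Markov's inequality, it is stopped with probability at most $1/2$. A single step raises the first cost by at most $A$, so $y$ remains feasible throughout.

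The expected number of passes is thus at most two. Each pass takes expected polynomial time and loses $O(1)$ in expectation, including the error terms of Lemma 2.4. Step 4 loses $O(1)$ as before. □

## 4 Lower Bounds for Six or More Constraints

Fix $d\ge6$ and let $n$ be large.

### 4.1 The Integrality Gap

Choose the costs $c_1,\dots,c_n$ to be unit vectors with positive coordinates such that
$$\langle c_i,c_j\rangle\le1-\delta\quad(i\ne j),\qquad\delta=\Theta(n^{-2/(d-1)}).$$
For example, apply the map $u\mapsto(2u,1-|u|^2)/(1+|u|^2)$ to a grid in $(0,1/d]^{d-1}$.

The pair $(|S|,\lceil c(S)\rceil)$ takes at most $(n+1)^{d+1}$ values. Hence there are $k$ and $L$ for which the family
$$\mathcal O=\{O\subseteq U:\ |O|=k,\ \lceil c(O)\rceil=L\}$$
has at least $2^n/(n+1)^{d+1}$ members. By Hoeffding's inequality, $k\ge n/3$. We take $L$ as the budget. All singletons and all members of $\mathcal O$ are then feasible.

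Put $a(y)=\sum_iy_i-k$, $z(y)=c(y)-L$ and $\xi(y)=(a(y),z(y))$. Adding element $i$ shifts $\xi$ by $w_i=(1,c_i)$. The construction rests on the quadratic form
$$q(a,z)=|z|^2-(1-\delta)a^2.$$
It satisfies $w_i^\top(\nabla^2q)w_j\le0$ for $i\ne j$, so $q(\xi(S))$ is submodular. It also satisfies $q(w_i)=\delta>0$, so independent randomness raises its expectation. The next lemma bounds its slope while keeping submodularity.

**Lemma 4.1.** *There is a constant $K=K(d)$ and a twice continuously differentiable function $\varphi$ on $\mathbb R^{d+1}$ such that:*

1. *$\varphi(\xi)=q(\xi)$ whenever $|\xi|\le1/2$;*
2. *$|\nabla\varphi|\le K$ and $\varphi(a,z)\le K|z|$ everywhere;*
3. *$w_i^\top(\nabla^2\varphi)w_j\le0$ everywhere, for all $i\ne j$.*

*Proof.* Let $\ell_0=a$, and $\ell_r=a+z_r$ for $1\le r\le d$. Then $\ell_r(w_i)\ge1$ for all $r$ and $i$, and $\|\xi\|=\max_r|\ell_r(\xi)|$ is a norm.

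Take a smooth function $\chi$ with values in $[0,1]$ that equals $1$ for $\|\xi\|\le2$ and $0$ for $\|\xi\|\ge3$. Take an even, convex, twice continuously differentiable function $h$ with $h=0$ on $[0,1]$, $h''=1$ on $[2,3]$, and $h''=0$ on $[4,\infty)$. Set
$$\varphi(\xi)=\chi(\xi)q(\xi)-K'\sum_{r=0}^dh(\ell_r(\xi)),$$
where the constant $K'$ bounds $|w_i^\top\nabla^2(\chi q)w_j|$, uniformly in $\delta$.

If $|\xi|\le1/2$ then $\|\xi\|\le1$, which gives the first property. The second holds because $\chi$ has compact support, $h\ge0$, $h'$ is bounded, and $q\le|z|^2$.

For the third, each term $-h(\ell_r)$ contributes a non-positive amount. So does $\chi q$, unless $2\le\|\xi\|\le3$. In that case some $|\ell_r(\xi)|$ lies in $[2,3]$, and its term contributes at most $-K'$. □

Let
$$W=\sqrt{32(d+1)\,n\ln n},\qquad\Delta=\frac{\delta n}W=\Theta\Big(\frac{n^\gamma}{\sqrt{\log n}}\Big).$$
Since $0<\gamma<1/2$, the quantity $\Delta$ grows polynomially in $n$ and is $o(W)$. With $\Lambda=2K+5$, define
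$$g(S)=B+\Lambda\sum_{r=1}^dz_r(S)+W\varphi\Big(\frac{\xi(S)}W\Big)-\frac{a(S)^2}n,$$
where $B$ is chosen so that $g(\emptyset)=0$. Let $G$ be the extension of $g$ by expectation.

By Lemma 4.1, every mixed second difference of $g$ is at most $-2/n$, so $g$ is submodular. Its marginal values lie in $[2,M-1]$ for a constant $M$. Indeed, the linear term contributes between $\Lambda$ and $\Lambda\sqrt d$, and the other terms contribute at most $2K+3$ in absolute value.

A feasible set has $z\le0$, so Lemma 4.1 gives
$$g(S)\le B-\Lambda\|z\|_1+K|z|\le B\qquad\text{for every feasible }S.\tag{4.1}$$
A set $O\in\mathcal O$ has $a=0$ and $z\in(-1,0]^d$, so $g(O)\ge B-\Lambda d$. Since $2k\le g(O)\le Mn$, it follows that $n/2\le B=O(n)$.

**Lemma 4.2.** *If $|\xi(y)|=O(\Delta)$, then*
$$G(y)=B+\Lambda\sum_rz_r(y)+\frac\Delta n\sum_iy_i(1-y_i)+o(\Delta).$$

*Proof.* We have $|\xi(y)|\le W/4$. By Hoeffding's inequality, $|\xi(Y)|\le W/2$ except with probability $O(n^{-4})$. On this event $W\varphi(\xi(Y)/W)=q(\xi(Y))/W$, and both sides are always $O(n^2)$ in absolute value. By independence,
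$$E[q(\xi(Y))]=q(\xi(y))+\delta\sum_iy_i(1-y_i).$$
Finally, $q(\xi(y))/W$ and $E[a(Y)^2]/n$ are both $O(1+\Delta^2/W)=o(\Delta)$. □

**Lemma 4.3.** *If a family $\mathcal E$ of subsets of $U$ has at least $2^ne^{-n/50}$ members, then its average $x$ satisfies $\sum_ix_i(1-x_i)\ge0.24n$.*

*Proof.* Subadditivity of entropy and Pinsker's inequality give $\ln|\mathcal E|\le n\ln2-2\sum_i(x_i-\frac12)^2$. Hence $\sum_i(x_i-\frac12)^2\le n/100$. □

**Theorem 4.1.** *For every $d\ge6$ and all large $n$, there is an instance of MLC with $n$ individually feasible elements, marginal values $\Theta(1)$ and $\mathrm{OPT}=\Theta(n)$, in which some feasible point has value at least $\mathrm{OPT}+\Omega(n^\gamma/\sqrt{\log n})$.*

*Proof.* Take the objective $g$, and let $x$ be the average of $\mathcal O$. Then $x$ is feasible and $|\xi(x)|=O(1)$. Lemmas 4.2 and 4.3 give $G(x)\ge B+\Delta/5$, whereas $\mathrm{OPT}\le B$ by (4.1). □

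### 4.2 No Reduction Preserves the Ratio

An integrality gap does not by itself exclude a reduction, since adaptive calls to the oracle might reveal a better solution. We therefore plant a solution $O$ and show that the gap lets the oracle answer without disclosing it.

Fix $\alpha<1$, and put
$$\rho=\frac{1-\alpha}\alpha,\qquad r=\frac n{12M},\qquad\beta=\rho B+\frac\Delta{20},\qquad\psi(t)=\max\Big\{0,1-\frac tr\Big\}^2.$$
For $O\in\mathcal O$, define
$$f_O(S)=g(S)+\beta\,\psi(|S\triangle O|).$$

Since $B=O(n)$, there is $\alpha_0=\alpha_0(d)<1$ such that $\alpha\ge\alpha_0$ implies $\rho\le1$ and $\beta\le r^2/n$. Assume $\alpha\ge\alpha_0$. The added term then has first differences at most $2\beta/r\le1$, and mixed second differences at most $2\beta/r^2\le2/n$, in absolute value. So $f_O$ is submodular, with marginal values in $[1,M]$. Also $f_O(\emptyset)=0$, because $k>r$.

The *default answer* to a value query $S$ is $g(S)$. The default answer to an oracle query $(T,\mathcal P)$ is a fixed maximizer of $G_T$ over $\mathcal P$. Neither depends on $O$.

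**Lemma 4.4.** *Let $O$ be uniform in $\mathcal O$. For any fixed query, the default answer is valid for $f_O$ with probability $1-e^{-\Omega(\Delta)}$.*

*Proof.* The probability of any event is at most $(n+1)^{d+1}$ times its probability for a uniformly random subset of $U$. For fixed $S$, Hoeffding's inequality thus gives $\Pr[|S\triangle O|<r]=e^{-\Omega(n)}$. This settles value queries.

Consider an oracle query $(T,\mathcal P)$. Call $O$ *typical* if
$$|T\triangle O|\ge r\qquad\text{and}\qquad|T|\le4|T\setminus O|+\frac\Delta{20M}.$$
The second condition can fail only if $|T|>\Delta/(20M)$ and $|T\setminus O|<|T|/4$. So $O$ is typical with probability $1-e^{-\Omega(\Delta)}$.

Let $\mathcal E$ be the family of typical sets for which the default answer is invalid. It suffices to prove that $|\mathcal E|<2^ne^{-n/50}$.

Extend the points of $\mathcal P$ by ones on $T$, and let $G^*=\max_{\mathcal P}G$. For $O\in\mathcal E$, let $y=y_O$ maximize the extension of $f_O$ over $\mathcal P$. Since $f_O\ge g$ and $f_O(T)=g(T)$, invalidity implies
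$$0\le G^*-G(y)<\alpha\Big(\beta E[\psi(|Y\triangle O|)]-\rho\,\big(G(y)-g(T)\big)\Big).\tag{4.2}$$

Let $t=\|y-O\|_1$ and $\nu=\|y-T\|_1$. The variable $|Y\triangle O|$ has mean $t$ and variance at most $\nu$. Since $\psi'$ is $(2/r^2)$-Lipschitz,
$$\beta E[\psi(|Y\triangle O|)]\le\beta\psi(t)+\nu/n.$$
Also $G(y)-g(T)\ge\nu$. If $t\ge r$, the right side of (4.2) would be at most $\alpha\nu(1/n-\rho)\le0$, which is impossible. Hence $t<r$.

We now use $t\ge|T\setminus O|$ and $B/r\ge6M$ to obtain
$$\beta\psi(t)\le\rho B-6\rho Mt+\frac\Delta{20},\qquad G(y)\ge B-\Lambda d-Mt,\qquad g(T)\le4Mt+\frac\Delta{20}.$$
Substituting these into (4.2) gives $0\le G^*-G(y)<\alpha(\Delta/9-\rho Mt)$. Thus every $O\in\mathcal E$ satisfies
$$\|y_O-O\|_1=O(\Delta),\qquad G(y_O)>G^*-\Delta/9.\tag{4.3}$$

Suppose that $|\mathcal E|\ge2^ne^{-n/50}$, and let $\bar y\in\mathcal P$ be the average of the points $y_O$. By (4.3), it is within $\ell_1$-distance $O(\Delta)$ of the average of $\mathcal E$. Lemma 4.3 then gives
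$$\sum_i\bar y_i(1-\bar y_i)\ge0.24n-O(\Delta).$$
For each individual $y_O$, the corresponding sum is $O(\Delta)$.

Lemma 4.2 applies to all these points, and its linear term commutes with averaging. Hence $G(\bar y)$ exceeds the average of the values $G(y_O)$ by at least $\Delta/5$. By (4.3), $G(\bar y)>G^*$, a contradiction. □

**Theorem 4.2.** *For every $d\ge6$ there is $\alpha_0<1$ such that the following holds for each fixed $\alpha\in[\alpha_0,1)$. There is $\kappa>0$ such that, for all large $n$, any reduction with expected ratio at least*
$$\alpha-\kappa\,n^{\gamma-1}/\sqrt{\log n}$$
*on all $n$-element instances makes at least $\exp(\kappa n^\gamma/\sqrt{\log n})$ queries in expectation on one of them.*

*In particular, no polynomial-time reduction has ratio $\alpha$. For small $\varepsilon>0$, ratio $\alpha-\varepsilon$ requires*
$$\exp\Big(\Omega\big(\varepsilon^{-(d-5)/(d+3)}/\log(1/\varepsilon)\big)\Big)$$
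*queries, already on instances with $O(\varepsilon^{-2})$ elements.*

*Proof.* Run the reduction on the costs and budget above, giving it the default answers. This is a legitimate run for the objective $g$. Let $Q$ be its expected number of queries, and let $S$ be its output. By (4.1), $g(S)\le B$.

Draw $O$ uniformly from $\mathcal O$, independently of this run. By Lemma 4.4, except with probability $(Q+1)e^{-\Omega(\Delta)}$, all the answers are valid for $f_O$ and $f_O(S)=g(S)$.

Equip $f_O$ with the $\alpha$-oracle that gives the default answer whenever it is valid, and an optimal answer otherwise. Outside the exceptional event, the run on $f_O$ with the same random bits is identical to the default run. Since $f_O\le Mn$, there is an $O$ for which the expected value of the output on $f_O$ is at most
$$B+Mn(Q+1)e^{-\Omega(\Delta)}.$$
Unless $Q\ge e^{\Omega(\Delta)}$, this is at most $B+1$.

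On the other hand, $O$ is feasible and $\alpha(1+\rho)=1$. The optimum for $f_O$ therefore satisfies
$$\alpha\,\mathrm{OPT}\ge\alpha\big(B-\Lambda d+\rho B+\Delta/20\big)=B+\Omega(\Delta).$$
Since $\mathrm{OPT}\le Mn$, the ratio is at most $\alpha-\Omega(\Delta/n)$. This proves the first statement.

For the last statement, take the largest $n$ with $\kappa n^{\gamma-1}/\sqrt{\log n}\ge\varepsilon$. Since $1-\gamma>1/2$, we have $n=O(\varepsilon^{-2})$ and
$$\Delta=\Theta(\varepsilon n)=\Omega\big(\varepsilon^{-\gamma/(1-\gamma)}/\log(1/\varepsilon)\big).$$
Finally, $\gamma/(1-\gamma)=(d-5)/(d+3)$. □
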